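\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spectral Partitioning in Few Parallel Rounds\\ with Nearly Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral partitioning and local clustering both spend a logarithmic number of steps amplifying a polynomially small signal. In the fully scalable massively parallel model, Kapralov, Lattanzi, Nouri and Tardos removed most of these steps for local clustering by using more memory. With nearly linear total space, their algorithm still takes logarithmically many rounds on large clusters. We show that sparse cuts can be found quickly without the extra memory.

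Let $\lambda_2$ be the spectral gap of a connected, undirected, unweighted graph with $n$ vertices and $m$ edges. For every integer $1\le h\le\log\log n$, our randomized algorithm approximates $\lambda_2$ within a factor $2^{O(h)}$ and finds a cut of conductance $2^{O(h)}\sqrt{\lambda_2}$. It uses $O(h\log^{1/h}n+\log(2/\lambda_2))$ rounds and $\wt O(m)$ total space. When $\lambda_2\ge1/\mathrm{polylog}\,n$, this gives Cheeger's guarantee up to a constant in $O(\log^{\epsilon}n)$ rounds for any fixed $\epsilon>0$, and up to a polylogarithmic factor in $O(\log\log n)$ rounds. The method extends to the bottom $k$ eigenvalues, for $k$ up to a small power of $n$ and with space $\wt O(mk)$, and to sparse cuts of small volume.
\end{abstract}

\section{Introduction}

The low eigenvectors of a graph's Laplacian are among the most widely used tools for clustering. The second eigenvalue measures how well the graph expands, a sweep over its eigenvector finds a sparse cut~\cite{Chu97}, and the bottom $k$ eigenvectors form the embedding used in spectral clustering~\cite{PSZ15}. On large graphs these vectors are computed by diffusion. A random starting vector has about a $1/n$ fraction of its squared norm on the desired direction, so the power method takes $\Theta(\log n)$ steps even when the relevant gaps are constant. For general matrices accessed through matrix--vector products, this logarithm is necessary~\cite{SER18}.

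Fast parallel random walks offer a way around it. Assadi, Sun and Weinstein~\cite{ASW19} and \L\k{a}cki, Mitrovi\'c, Onak and Sankowski~\cite{LMOS20} generate walks of length $\ell$ from the stationary distribution in $O(\log\ell)$ rounds. Clustering, however, calls for many walks from the same vertex. Kapralov, Lattanzi, Nouri and Tardos~\cite{KLNT21} generate $B$ such walks in $O(\log\ell\cdot\log_\Lambda B)$ rounds, where $\Lambda$ is a multiplicative overhead in space. If some set $C$ has conductance at most $\phi/10$, for a constant $\phi$, they obtain a cut of conductance $O(\sqrt{\phi\log\Vol(C)})$. This takes $O(\log\log n\cdot\log_\Lambda\Vol(C))$ rounds and $\wt O(\Lambda m+\Lambda\Vol(C)^2)$ space.

For polynomial $\Lambda$ this is an exponential speed-up. For polylogarithmic $\Lambda$ and a cluster of polynomial volume, the number of rounds is again $\Theta(\log n)$. So we ask: \emph{can spectral partitioning be made much faster than the power method when the total space is nearly linear?} We show that it can.

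\textbf{The MPC model.} In massively parallel computation (MPC)~\cite{KSV10,GSZ11}, the input is spread over machines that work in synchronous rounds. In a round each machine computes locally, and then sends and receives no more data than it can store. We work in the \emph{fully scalable} regime, where a machine stores $O(n^\delta)$ words of $O(\log n)$ bits for an arbitrary constant $\delta\in(0,1)$. The total space is the memory of all machines together.

\textbf{Our contributions.} Throughout, $G=(V,E)$ is a simple undirected unweighted graph without isolated vertices. The Rayleigh quotient of a nonzero $y\in\RR^V$ is
\[
R(y)=\frac{\sum_{\{u,v\}\in E}(y(u)-y(v))^2}{\sum_{v\in V}d(v)\,y(v)^2}\in[0,2].
\]
The $k$-th smallest eigenvalue $\lambda_k$ of the normalized Laplacian is the minimum of $\max_{y\in\mathcal Y\setminus\{0\}}R(y)$ over subspaces $\mathcal Y$ of dimension $k$. Our main result finds an approximate minimizer. It assumes nothing about degrees, eigenvalue gaps or cluster sizes.

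\begin{theorem}\label{thm:main}
Let $2\le k\le n^{\delta/3}$ and $1\le h\le\log\log n$ be integers, let $\gamma\in[n^{-3},1]$, and write $\bar\lambda=\max(\lambda_k,\gamma)$. Given $G,k,h,\gamma$, a fully scalable MPC algorithm computes with high probability a basis of a $k$-dimensional subspace $\mathcal Y\subseteq\RR^V$ such that
\[
R(y)\le2^{O(h)}\,\bar\lambda\qquad\text{for all nonzero }y\in\mathcal Y.
\]
It uses $O\big(h\log^{1/h}n+\log(k/\bar\lambda)\big)$ rounds and $\wt O(mk)$ total space.
\end{theorem}

The parameter $\gamma$ only allows the algorithm to stop early. Nonzero eigenvalues are at least $n^{-3}$~\cite[Lemma 1.9]{Chu97}, so on a connected graph $\gamma=n^{-3}$ gives $\bar\lambda=\lambda_k$.

\begin{corollary}\label{cor:cluster}
Under the assumptions of Theorem~\ref{thm:main}, and within the same bounds, the following hold with high probability.
\begin{enumerate}
\item[(a)] We compute a number in $[\lambda_k,2^{O(h)}\bar\lambda]$.
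\item[(b)] For $k=2$, we find a cut of conductance at most $2^{O(h)}\sqrt{\bar\lambda}$. This is at most $2^{O(h)}\sqrt{\max(\Phi(G),\gamma)}$, where $\Phi(G)$ is the least conductance of a cut in $G$.
\item[(c)] If $\lambda_{k+1}>0$, every unit vector in $\mathcal Y$ is within squared distance $2^{O(h)}\bar\lambda/\lambda_{k+1}$ of the span of the bottom $k$ eigenfunctions. Here norms are weighted by degree.
\end{enumerate}
\end{corollary}

\begin{remark}
The parameter $h$ trades accuracy for rounds. If $k$ and $1/\bar\lambda$ are at most polylogarithmic, each of the following uses $\wt O(m)$ space.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
$h$ & Rounds & Factor $2^{O(h)}$\\
\midrule
$\lceil1/\epsilon\rceil$, for constant $\epsilon>0$ & $O(\log^\epsilon n)$ & $O(1)$\\
$\lceil\log\log n/\log\log\log n\rceil$ & $O((\log\log n)^2)$ & $(\log n)^{o(1)}$\\
$\lfloor\log\log n\rfloor$ & $O(\log\log n)$ & $(\log n)^{O(1)}$\\
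\bottomrule
\end{tabular}
\end{center}
With $k=2$ and $\gamma=n^{-3}$, part (a) distinguishes one cycle from two. So under the 1-vs-2 cycle conjecture, the term $\log(1/\bar\lambda)$ cannot be replaced by $o(\log(1/\bar\lambda))$.
\end{remark}

To our knowledge, no earlier fully scalable algorithm with $\wt O(m)$ space approximates $\lambda_2$ within a constant factor in $(\log n)^{1-\Omega(1)}$ rounds, even for bounded degrees and $\lambda_2\ge1/\log n$. In the setting of~\cite{KLNT21} with $\Vol(C)=n^{\Omega(1)}$, the middle row with $\gamma=\phi$ improves the conductance bound and removes the $\Vol(C)^2$ term from the space. It also uses exponentially fewer rounds than their algorithm does with polylogarithmic $\Lambda$.

Our second result controls the volume of the output. For constant $h$ it matches the sequential bicriteria guarantee of~\cite{KL12,OT12}, up to a polylogarithmic factor in the volume.

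\begin{theorem}\label{thm:small}
Let $1\le h\le\log\log n$ be an integer, $\kappa\in[1,2m]$, $\phi\in[n^{-2},1]$ and $\epsilon\in[1/\log n,1]$. Suppose some nonempty $C\subseteq V$ has $\Vol(C)\le\kappa$ and $|\partial C|\le\phi\Vol(C)$. Given $G$ and these four parameters, a fully scalable MPC algorithm finds with high probability a nonempty set $S$ with
\[
\Vol(S)=\wt O(\kappa^{1+\epsilon})\qquad\text{and}\qquad|\partial S|\le2^{O(h)}\sqrt{\phi/\epsilon}\cdot\Vol(S).
\]
It uses $O\big((h+1/\epsilon)\log^{1/h}n+\log(1/\phi)\big)$ rounds and $\wt O(m)$ total space.
\end{theorem}

The main idea is to run short walks on a rapidly shrinking sequence of graphs. We keep about one vertex in $K$, start $K$ walks from each vertex kept, and join two of them whenever their walks collide. One step on this collision graph stands for many steps on the old graph, so the next value of $K$ can be far larger. The obstacle is that an eigenvector may be concentrated on a few vertices that the sample misses. We deal with it by giving every vertex a random, heavy-tailed budget of walks. These budgets turn out to perform leverage score sampling for the unknown eigenspace.

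We do not improve the walk sampler of~\cite{KLNT21}; our algorithms avoid the task it solves. They take no seed vertex, and do not promise a cluster near a prescribed one. The polylogarithmic factors in the space are large, and we have not optimized them.

\textbf{Additional related works.} Contracting a graph by rapidly growing factors is the basis of the connectivity algorithms in~\cite{ASW19,ASS18}. The former runs in $O(\log\log n+\log(1/\lambda))$ rounds on components of spectral gap $\lambda$. A trade-off of the same shape as ours is known for spanners~\cite{BDG21}. The MPC expansion tester of~\cite{LMOS20} rejects graphs that are far from every expander, and need not notice a small sparse cut.

Several of our ingredients come from other settings. The collision estimator is due to Goldreich and Ron~\cite{GR00}. Collision matrices of sampled vertices are used, at a single scale, in sublinear algorithms for clusterable graphs~\cite{CKK18,GKL21}. They can be seen as a form of the Nystr\"om method, for which recursive leverage score sampling appears in~\cite{MM17}. Multilevel heuristics for the second eigenvector go back at least to~\cite{BS94}. We also use the randomized range finder~\cite{HMT11} and sparsified repeated squaring~\cite{PS14,JKPS17}. What is new here is the random budgeting, and the proof that the recursion preserves the low spectrum of every graph.

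\textbf{Notation.} We write $\Vol(S)=\sum_{v\in S}d(v)$ and $\partial S$ for the set of edges leaving $S$. The conductance of $S$ is $|\partial S|/\min(\Vol(S),\Vol(V\setminus S))$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\sigma_k$ is the $k$-th largest singular value (zero if there is none). The vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. Vectors indexed by a subset are padded with zeros when needed.

Logarithms are natural, $n$ is sufficiently large, and $\wt O$ hides a fixed power of $\log n$. We set
\[
N=2m,\qquad L=\lceil\log^2n\rceil,\qquad b_0=L^{10}.
\]
``With high probability'' (w.h.p.) means with probability $1-n^{-\omega(1)}$, so we may take union bounds over polynomially many events. The standard Facts~\ref{f:power}--\ref{f:sweep} are stated in Appendix~\ref{app:prelim}.

\section{MPC spectral embedding}\label{sec:main}

This section proves Theorem~\ref{thm:main}. We first reduce to a problem about sparse substochastic matrices, then describe the algorithm for that problem, and then analyze it.

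A \emph{kernel} on a set $U$ of \emph{states} is a symmetric nonnegative matrix $M\in\RR^{U\times U}$ with row sums at most $1$. In particular $\|M\|\le1$. A walk at $u$ moves to $v$ with probability $M(u,v)$, and dies with the remaining probability. Two walks \emph{collide} if both survive and end at the same state.

Sorting, searching and prefix sums take $O(1)$ rounds~\cite{GSZ11}. So in $O(1)$ rounds we can advance any collection of walks by one step, in space linear in the number of walks plus the number of nonzeros of $M$. Multiplying a vector by $M$ has the same cost. All our walks are simulated one step at a time.

Our first kernel has one state for each of the $N$ directed edges of $G$. For $y\in\RR^V$, let $\hat y\in\RR^N$ give each directed edge the value of $y$ at its tail. Then $\|\hat y\|^2=\sum_vd(v)y(v)^2$. The next lemma provides a sparse substitute for $2^J$ steps of the lazy walk. It is proved in Appendix~\ref{app:square}.

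\begin{lemma}[Squaring]\label{lem:square}
Let $1\le J=O(\log n)$. In $O(J)$ rounds and $\wt O(m)$ space one can construct w.h.p.\ a kernel $W$ on $N$ states with $\wt O(m)$ nonzeros, and a linear map $\Psi:\RR^N\to\RR^V$ that can be applied at the same cost, such that:
\begin{enumerate}
\item[(a)] If $R(y)\le1$, then $\ip{\hat y}{W\hat y}\ge e^{-2^JR(y)}\|\hat y\|^2$.
\item[(b)] If $\|Wx\|\ge b_0^{-10}\|x\|>0$, then $y=\Psi x$ has $\|\hat y\|\ge b_0^{-60}\|x\|$ and $R(y)\le60\cdot2^{-J}\log b_0$.
\item[(c)] If $x\ge0$, then $y=\Psi x\ge0$ and $\|\hat y\|_1=\|x\|_1$.
\end{enumerate}
\end{lemma}

It remains to find vectors that $W$ does not shrink too much.

\subsection{Overview of our Algorithm}

Set
\[
t=\lceil\log^{1/h}n\rceil\ge3,\qquad s=33t+2\le34t.
\]
Each level of the recursion has a kernel $M$ on a set $U$, and an integer $b\ge b_0$ that describes how much memory is available per state. Level $0$ has $M=W$ and $b=b_0$. The next level has parameter $b'=b^t$, and keeps about one state in
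\[
K=b^{s-2}=(b')^{33}.
\]
So level $i$ has parameter $b_i=b_0^{t^i}$. We stop when $b^s>N$. Since $b_{h-1}^s\ge e^{33t^h}\ge n^{33}$, the last level has index at most $h-1$.

\textbf{Budgeting.} We would like to find the states $v$ whose walks spread slowly, meaning that $\|M^je_v\|\ge b^{-j}$ for some $j\le s$. Testing this takes about $b^j$ walks, which we cannot afford for every state. So each state draws a random rank, and the rank grants it the budget for length $j$ with probability $\min(1,b^{2-j})$. Every length then costs $\wt O(b^2)$ walks per state on average. States that are caught are \emph{marked}.

Many slowly spreading states go unmarked. But a state that carries more of an important eigenvector is caught at a shorter length, and hence with higher probability. The marked states, together with the unmarked states of rank $1$, therefore represent all such eigenvectors at once.

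\textbf{Contracting.} The unmarked states of rank $1$ form the next state set $T$. Their walks are known to be well spread. For this reason their collision counts give a sparse kernel $M'$ that is close to $K$ times the $T\times T$ block of $M^{2s}$.

\textbf{Lifting.} We take the vectors found for $M'$, add random vectors supported on marked states, and apply a power of $M$. The directions that survive are returned.

\begin{algorithm}[ht]
\caption{Budgeting and contracting}
\begin{algorithmic}[1]
\Procedure{Probe}{$M,b,s$}
\State each $v\in U$ draws an independent uniform rank $\rho_v\in\{1,\dots,K\}$, where $K=b^{s-2}$
\For{$j\in[s]$ and $v$ with $\rho_v\le b^{s-j}$, in parallel}\Comment{$v$ is \emph{active at} $j$}
\For{$L$ independent trials, in parallel}
\State run two batches of $w=200b^j$ walks of length $j$ from $v$
\State record the fraction of the $w^2$ pairs, one walk from each batch, that collide
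\EndFor
\State mark $v$ if the median fraction is at least $b^{-2j}/2$
\EndFor
\State \Return $H=\{\text{marked states}\}$ and $T=\{v\notin H:\rho_v=1\}$
\EndProcedure
\Statex
\Procedure{Contract}{$M,T,b,s$}
\State run two fresh batches of $K$ walks of length $s$ from each $a\in T$
\State $X_i(a,v)\gets$ the fraction of batch $i\in\{1,2\}$ from $a$ that ends at $v$
\State $\widehat M\gets\frac K2(X_1X_2^\top+X_2X_1^\top)$
\State \Return $M'=\widehat M\cdot K/(K+\lceil K^{3/5}\rceil)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Main algorithm}
\begin{algorithmic}[1]
\Procedure{Embed}{$M,b$}
\If{$b^s>N$}\Comment{last level}
\State $H\gets U$, and $Z'\gets$ the empty matrix
\Else
\State $(H,T)\gets\textsc{Probe}(M,b,s)$
\State $Z'\gets\textsc{Embed}(\textsc{Contract}(M,T,b,s),\,b^t)$, padded with zero rows outside $T$
\EndIf
\State $q\gets$ the least integer such that $Q:=b^q\ge\max\big(kL,\min(b^s,N)^3\big)$
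\State $H'\gets$ any $\min(|H|,Q^6)$ states of $H$
\State $\Gamma\gets$ a $U\times kL$ matrix with independent random signs in rows $H'$, and zeros elsewhere
\State $\Omega\gets[\,Z'\ \ \Gamma\,]$, and compute $Y$ with $\|Y-M^q\Omega\|\le Q^{-20}$\Comment{rounding error only}
\State \Return $Z=$ those of the top $k$ left singular vectors of $Y$ with singular value $\ge Q^{-6}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\textbf{Analysis.} We identify a matrix $Z$ with orthonormal columns with its column space. At a level with kernel $M$ and parameter $b$, we say that $Z$ is
\begin{itemize}
\item \emph{slow} if $\|Mz\|\ge b^{-10}\|z\|$ for all $z\in Z$;
\item \emph{$\alpha$-complete} if $\dim Z=k$, or $\|Mf\|\le b^{-\alpha}\|f\|$ for all $f\perp Z$.
\end{itemize}

\begin{lemma}[Correctness and complexity]\label{lem:embed}
Let $W$ be the kernel of Lemma~\ref{lem:square}. W.h.p., \textup{\textsc{Embed}}$(W,b_0)$ returns a slow and $100^{-h}$-complete subspace, using $O(ht+\log k)$ rounds and $\wt O(Nk)$ total space.
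\end{lemma}

We prove the lemma through four claims about a single level. In each, $M$ is a fixed kernel on at most $N$ states and $b\ge b_0$. The first claim allows other values of $s$, which we need for Theorem~\ref{thm:small}.

\begin{claim}[Budgeting]\label{c:probe}
Let $s\ge2$ be any integer with $b^s\le n^{O(1)}$. W.h.p., \textup{\textsc{Probe}}$(M,b,s)$ has the following properties.
\begin{enumerate}
\item[(a)] If $v$ is active at $j$ and $\|M^je_v\|\ge b^{-j}$, then $v\in H$. Every $v\in H$ has $\|M^je_v\|\ge b^{-j}/2$ for some $j\in[s]$.
\item[(b)] It uses $O(s)$ rounds and $\wt O(b^2|U|+b^s)$ walks, and $|T|=O(|U|/K+L)$.
\item[(c)] Let $\Pi$ be an orthogonal projector, fixed in advance, with $\|M^je_v\|^2\ge b^{-j}\Pi(v,v)$ for all $v\in U$ and $j\in[s]$. There is a diagonal matrix $D$ with entries in $[0,K]$, equal to $K$ on $T$ and to $0$ outside $T\cup H$, such that $\|\Pi D\Pi-\Pi\|\le b^{-2/5}$.
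\end{enumerate}
\end{claim}

\begin{proof}
(a) Let $p=M^je_v$, $c=\|p\|^2$ and $c^*=\max(c,b^{-2j})$. The recorded fraction has mean $c$. Two pairs of walks are independent unless they share a walk, so its variance is at most
\[
\frac c{w^2}+\frac{2\|p\|_3^3}{w}\le\frac c{w^2}+\frac{2c^{3/2}}w\le\frac{(c^*)^2}{96},
\]
where we used $w\ge200/\sqrt{c^*}$. By Chebyshev's inequality a trial errs by more than $c^*/4$ with probability at most $1/6$. So w.h.p.\ the median is within $c^*/4$ of $c$. It is then at least $b^{-2j}/2$ if $c\ge b^{-2j}$, and less than $b^{-2j}/2$ if $c<b^{-2j}/4$.

(b) States are active at $j$ independently, with probability $p_j=\min(1,b^{2-j})$. By Fact~\ref{f:bern}, $O(p_j|U|+L)$ states are active at $j$. Each runs $O(Lb^j)$ walks, and $s=O(\log n)$. All states of $T$ are active at $s$, and $p_s=1/K$.

(c) Let $j_v$ be the least $j\in[s]$ with $b^{-j}\le\Pi(v,v)$, and let $j_v=s$ if there is none. Put $D(v,v)=1/p_{j_v}$ if $v$ is active at $j_v$, and $D(v,v)=0$ otherwise. Then
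\[
\Pi D\Pi=\sum_vD(v,v)\,\Pi e_ve_v^\top\Pi
\]
is a sum of independent positive semidefinite matrices with expectation $\Pi$. The terms with $j_v=1$ are deterministic. If $j_v\ge2$, then $\Pi(v,v)<b^{1-j_v}$ and $p_{j_v}=b^{2-j_v}$, so the term has norm at most $1/b$. Fact~\ref{f:bern} gives $\|\Pi D\Pi-\Pi\|\le\sqrt{L/b}+2L/b\le b^{-2/5}$.

If $j_v<s$, then $\|M^{j_v}e_v\|^2\ge b^{-j_v}\Pi(v,v)\ge b^{-2j_v}$. By (a), such a state is marked whenever it is active at $j_v$. So an unmarked state with $D(v,v)\ne0$ has $j_v=s$ and rank $1$, and lies in $T$. Conversely, a state of $T$ is unmarked and active at every length. It therefore has $j_v=s$ and $D(v,v)=K$.
\end{proof}

The algorithm never computes $\Pi$ or $D$. From now on $s=33t+2$.

\begin{claim}[Contracting]\label{c:contract}
Suppose $b^s\le N$. W.h.p., $M'$ is a kernel on $T$ with $\wt O(N)$ nonzeros, it is computed in $O(s)$ rounds and $\wt O(N)$ additional space, and
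\begin{equation}\label{eq:approx}
\|M'-K(M^{2s})_{T,T}\|\le K^{-1/3}=(b')^{-11}.
\end{equation}
Consequently, for all $x\in\RR^T$,
\begin{equation}\label{eq:lift}
\|M'x\|\ge(b')^{-10}\|x\|\quad\Longrightarrow\quad\|M^sx\|\ge b^{-2s}\|x\|.
\end{equation}
\end{claim}

\begin{proof}
Let $P=M^s$ and $U^\circ=\{a:\|Pe_a\|<b^{-s}\}$. For $a,a'\in U^\circ$ and $v\in U$ we have $P(a,v)\le1/K$ and $P^2(a,a')\le1/K^2$. By Claim~\ref{c:probe}(a), $T$ is contained in $\{a\in U^\circ:\rho_a=1\}$. This set includes each state of $U^\circ$ independently with probability $1/K$. The row and column sums of $P$ and $P^2$ are at most $1$, so Fact~\ref{f:bern} gives, for all $v\in U$ and $a\in U^\circ$,
\begin{equation}\label{eq:sums}
\sum_{a'\in T}P(a',v)=O(L/K),\qquad K\sum_{a'\in T}P^2(a,a')\le1+O(\sqrt{L/K}).
\end{equation}
Fix such a $T$, and let $P_T=\E X_1=\E X_2$ consist of the rows of $P$ indexed by $T$.

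\emph{Size.} Let $n_i(v)=K\sum_aX_i(a,v)$ be the number of batch-$i$ walks that end at $v$. Its mean is $O(L)$ by~\eqref{eq:sums}, so w.h.p.\ $n_i(v)=O(L)$ for all $v$. Thus each of the $2K|T|=\wt O(N)$ walks has $O(L)$ collisions. We list them by sorting the walks by endpoint. We also see that $P_T$, $X_1$ and $X_2$ have column sums at most some $\nu=O(L/K)$.

\emph{Row sums.} Fix $a\in T$. The quantity $\sum_vP(a,v)n_2(v)$ is a sum of independent terms in $[0,1/K]$, one for each walk of batch $2$. Its mean is the second sum in~\eqref{eq:sums}, so w.h.p.\ it is at most $1+O(\sqrt{L/K})$. Now condition on batch $2$. Row $a$ of $KX_1X_2^\top$ sums to $\sum_vX_1(a,v)n_2(v)$. This is a sum of independent terms in $[0,O(L/K)]$ with mean $\sum_vP(a,v)n_2(v)$, so w.h.p.\ it is at most $1+O(L/\sqrt K)$. The same holds with the batches exchanged. Since $K\ge b^{99}$, the row sums of $\widehat M$ are at most $1+K^{-2/5}$. Hence $M'$ is a kernel, and $\|M'-\widehat M\|\le2K^{-2/5}$.

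\emph{Approximation.} Let $B\in\RR^{T\times U}$ be a fixed nonnegative matrix with row sums at most $1$ and column sums at most $\nu$. Then $\|Be_v\|\le\nu$ for all $v$, and $\|B\|^2\le\nu$. The matrix $X_iB^\top$ is a sum of independent terms $A$, one for each walk of batch $i$. A walk from $a$ to $v$ contributes $A=e_a(Be_v)^\top/K$, and a dead walk contributes $0$. We have $\|A\|\le\nu/K$,
\[
\sum\E AA^\top\preceq\frac{\nu^2}KI,\qquad\text{and}\qquad
\sum\E A^\top A=\frac1KB\,\mathrm{diag}(P_T^\top\mathbf 1)\,B^\top\preceq\frac{\nu^2}KI.
\]
By Fact~\ref{f:bern}, $\|(X_i-P_T)B^\top\|=O(\nu\sqrt{L/K})$ w.h.p. Apply this to both terms of
\[
X_1X_2^\top-P_TP_T^\top=(X_1-P_T)X_2^\top+P_T(X_2-P_T)^\top,
\]
conditioning on $X_2$ for the first. We get $\|\widehat M-K(P^2)_{T,T}\|=O(L^{3/2}K^{-1/2})$, and~\eqref{eq:approx} follows.

Finally, if $\|M'x\|\ge(b')^{-10}\|x\|$, then~\eqref{eq:approx} gives $K\|P^2x\|\ge K^{-1/3}\|x\|$. Hence $\|Px\|\ge\|P^2x\|\ge K^{-4/3}\|x\|\ge b^{-2s}\|x\|$.
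\end{proof}

\begin{claim}\label{c:slow}
At every level, the returned subspace $Z$ is slow.
\end{claim}

\begin{proof}
We have $\|\Gamma\|\le\sqrt{|H'|kL}\le Q^{3.5}$, so $\|\Omega\|\le2Q^{3.5}$. A unit vector $z\in Z$ equals $Yc$ for some $c$ with $\|c\|\le Q^6$. Let $z^*=M^q\Omega c$. Then $\|z-z^*\|\le Q^{-14}$, so $\|z^*\|\ge1/2$, while $\|\Omega c\|\le2Q^{9.5}$. By Fact~\ref{f:power}(a),
\[
\|Mz^*\|\ge(Q^{-9.5}/4)^{1/q}\|z^*\|\ge b^{-9.5}/8.
\]
Hence $\|Mz\|\ge b^{-9.5}/8-Q^{-14}\ge b^{-10}$.
\end{proof}

The next claim is the center of the proof. Passing up one level loses a constant factor in $\alpha$, however large $t$ is.

\begin{claim}[Lifting]\label{c:complete}
Let $b^{-3/10}\le\alpha\le1/100$. Suppose that either the level is the last one, or the recursive call returns w.h.p.\ a slow and $100\alpha$-complete subspace $Z'$ for $M'$ and $b'$. Then w.h.p.\ $Z$ is $\alpha$-complete.
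\end{claim}

\begin{proof}
We first list the random events that we use. Let $B$ be $M^q$ with the columns outside $H'$ set to zero, so that $M^q\Gamma=B\Gamma$. Let $F$ be spanned by those of the top $k$ right singular vectors of $B$ that have nonzero singular value. These vectors are supported on $H'$, so by Fact~\ref{f:signs},
\begin{equation}\label{eq:signs}
\|\Gamma^\top w\|\ge\|w\|\qquad\text{for all }w\in F.
\end{equation}
Let $\Pi$ project onto the eigenvectors of $M$ whose eigenvalues are at least $b^{-1/2}$ in absolute value. It satisfies the hypothesis of Claim~\ref{c:probe}(c). If the level is not the last, we also assume the conclusions of Claim~\ref{c:probe} for this $\Pi$, those of Claim~\ref{c:contract}, and the stated properties of $Z'$. The rest of the argument is deterministic.

Suppose for contradiction that $\dim Z<k$ and that some unit vector $f\perp Z$ has $\|Mf\|>b^{-\alpha}$. Fact~\ref{f:power}(a) gives $\|M^qf\|\ge Q^{-1/100}$. Since $\dim Z<k$, all singular values of $Y$ that were left out are below $Q^{-6}$. Therefore
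\begin{equation}\label{eq:small}
\sigma_k(M^q\Omega)\le2Q^{-6}\qquad\text{and}\qquad\|\Omega^\top M^qf\|\le2Q^{-6}.
\end{equation}

\emph{Step 1: $M^qf$ nearly vanishes on $H'$.} By~\eqref{eq:signs} and~\eqref{eq:small}, $\sigma_k(B)\le\sigma_k(B\Gamma)\le2Q^{-6}$. Write $w=B^\top f=(M^qf)_{H'}$ as $w_1+w_2$, with $w_1\in F$ and $w_2\perp F$. Then $\|w_2\|\le\sigma_k(B)$ and
\[
\|w_1\|\le\|\Gamma^\top w_1\|\le\|\Gamma^\top w\|+\|\Gamma\|\,\|w_2\|\le2Q^{-6}(1+Q^{3.5}).
\]
So $\|(M^qf)_{H'}\|\le Q^{-2}$. At the last level $Q\ge N^3$, so $H'=U$, and this contradicts $\|M^qf\|\ge Q^{-1/100}$. From now on the level is not the last. Then $q\ge3s$ and $Q\ge(Kb)^3$.

\emph{Step 2: $H'=H$ and $\dim Z'<k$.} By Claim~\ref{c:probe}(a) and Fact~\ref{f:power}(a), every $v\in H$ has $\|M^qe_v\|\ge(2b)^{-q}\ge Q^{-2}$. If $|H'|=Q^6$, then the Frobenius norm of $B$ satisfies
\[
Q^2\le\|B\|_{\mathrm F}^2\le k+Q^6\sigma_k(B)^2\le Q+1,
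\]
which is false. So $H'=H$. Next, $Z'$ is slow, so~\eqref{eq:lift} and Fact~\ref{f:power}(a) give $\|M^qx\|\ge Q^{-2}\|x\|$ for all $x\in Z'$. By~\eqref{eq:small}, $\dim Z'<k$. Completeness of $Z'$ now yields
\begin{equation}\label{eq:cover}
\|M'x\|\le b^{-100\alpha t}\|x\|+\|Z'^\top x\|\qquad\text{for all }x\in\RR^T.
\end{equation}

\emph{Step 3: restricting to $T$.} Let $g=M^qf/\|M^qf\|$. By Fact~\ref{f:power}(a), $\|Mg\|>b^{-\alpha}$. We have three bounds: $\|(M^qf)_H\|\le Q^{-2}$, $\|Z'^\top M^qf\|\le2Q^{-6}$ and $\|(I-\Pi)M^qf\|\le Q^{-1/2}$. Dividing by $\|M^qf\|$ gives
\begin{equation}\label{eq:three}
\|g_H\|,\ \ \|Z'^\top g\|,\ \ \|g-\Pi g\|\ \le\ Q^{-1/3}\ \le\ \frac1{Kb}.
\end{equation}
Put $x=Kg_T$, $y=\Pi x$ and $\eta=2b^{-2/5}$, and take $D$ from Claim~\ref{c:probe}(c). Since $Dg=x+Dg_H$ and $\|D\|\le K$, we get $\|x-D\Pi g\|\le2/b$. Hence
\[
\|y-g\|\le\frac2b+\|\Pi D\Pi g-\Pi g\|+\|\Pi g-g\|\le\eta.
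\]
Moreover $\|x\|^2=K\ip gx=K\ip gy+K\ip{g-\Pi g}x$. Using $\|x\|\le K$ in the last term,
\[
(1-2\eta)K\le\|x\|^2\le(1+2\eta)K.
\]

\emph{Step 4: two incompatible bounds.} The projector $\Pi$ commutes with $M$, and $\|My\|\ge b^{-\alpha}-\eta$. So Fact~\ref{f:power}(a) gives
\[
\|M^sx\|^2\ge\|M^sy\|^2\ge(1-\eta)^2\left(\frac{b^{-\alpha}-\eta}{1+\eta}\right)^{2s}.
\]
For an upper bound, note that $Z'$ is supported on $T$. By~\eqref{eq:three}, $\|Z'^\top x\|=K\|Z'^\top g\|\le1/b\le K^{-1/3}\|x\|$. Then~\eqref{eq:approx} and~\eqref{eq:cover} give
\[
\|M^sx\|^2=\frac1K\ip x{K(M^{2s})_{T,T}\,x}\le(1+2\eta)\big(b^{-100\alpha t}+2b^{-11t}\big)\le(1+3\eta)\,b^{-100\alpha t}.
\]
We compare logarithms, using $\eta b^\alpha=O(b^{-1/3})$, and obtain
\[
100\alpha t\log b\le2s\alpha\log b+O(sb^{-1/3}).
\]
Since $2s\le68t$, this says $\alpha\log b=O(b^{-1/3})$. It contradicts $\alpha\ge b^{-3/10}$.
\end{proof}

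\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $\alpha_i=100^{i-h}$. Every level has $i\le h-1$, so $\alpha_i\le1/100$. Also $\alpha_i\ge\log^{-5}n\ge b_0^{-3/10}$, since $h\le\log\log n$. By Claims~\ref{c:slow} and~\ref{c:complete} and induction from the last level, level $i$ returns a slow and $\alpha_i$-complete subspace.

\emph{Rounds.} Level $i$ takes $O(s+q)$ rounds, where $q\le3s+1+\log(kL)/\log b_i$. The numbers $\log b_i$ grow geometrically, so the total is $O(ht+\log k)$.

\emph{Space.} Every kernel has $\wt O(N)$ nonzeros, so multiplying it by $O(kL)$ columns takes $\wt O(Nk)$ space. For \textsc{Probe} we need $b_i^2|U|=\wt O(N)$. At level $0$ this holds because $b_0$ is polylogarithmic. At later levels it follows from $|U|=O(N/b_i^{33}+L)$ and $b_i^{33}\le N$.

\emph{Linear algebra.} The entries of each kernel are rationals with a common denominator $n^{O(1)}$, and $Q\le N^4$. So $Y$ can be computed with $O(\log n)$-bit fixed-point numbers, from a copy of $Z'$ of sufficiently small inverse-polynomial error. The Gram matrix $Y^\top Y$ has $\wt O(n^{2\delta/3})$ entries. We sum it exactly along a tree of constant depth. One machine diagonalizes it and broadcasts, with rounding, the coefficients that express $Z$ in the columns of $Y$. These coefficients are at most $Q^6$, so we obtain $Z$ to any inverse-polynomial accuracy. The analysis refers to the exact singular vectors of the computed matrix $Y$, so errors do not accumulate between levels.
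\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=100^{-h}$. For $J\ge1$, let $Z_J$ be the output of \textsc{Embed} on the kernel of Lemma~\ref{lem:square}, and let $\Psi_J$ be the map from that lemma. Let $J^*$ be the least $J\ge1$ such that $\dim Z_J<k$ or $2^J\gamma\ge\alpha\log b_0$. If $J^*=1$, we output any subspace of dimension $k$. Otherwise we output $\mathcal Y=\Psi_{J^*-1}Z_{J^*-1}$. By Lemma~\ref{lem:square}(b), this has dimension $k$, and
\begin{equation}\label{eq:out}
\lambda_k\le\max_{y\in\mathcal Y\setminus\{0\}}R(y)\le120\cdot2^{-J^*}\log b_0.
\end{equation}

If $\lambda_k>1$, every output is acceptable because $R\le2$. So assume $\lambda_k\le1$. If $\dim Z_{J^*}<k$, the span of the bottom $k$ eigenfunctions contains a nonzero $y$ with $\hat y\perp Z_{J^*}$. Completeness and Lemma~\ref{lem:square}(a) then give $e^{-2^{J^*}\lambda_k}\le b_0^{-\alpha}$. So under either stopping condition,
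\[
2^{J^*}\bar\lambda\ge\alpha\log b_0.
\]
If $J^*=1$, this gives $R\le2\le2\bar\lambda/\alpha$. Otherwise~\eqref{eq:out} gives $R(y)\le120\cdot100^h\,\bar\lambda$ on $\mathcal Y$. By the norm bound in Lemma~\ref{lem:square}(b), rounding to $O(\log n)$ bits preserves the dimension and changes $R$ by at most $n^{-3}\le\bar\lambda$.

By~\eqref{eq:out} and the stopping rule, $J^*=O(\log(2/\bar\lambda)+\log\log b_0)$, and $\log\log b_0=O(ht)$. To find $J^*$, put $r=ht+\lceil\log k\rceil$. We try all $J\le r$ in parallel, then the remaining $J\le2r$, then the remaining $J\le4r$, and so on. The costs of these stages grow geometrically, so we use $O(r+J^*)$ rounds in total. At most $O(\log n)$ values of $J$ are tried, so the space is $\wt O(mk)$.
\end{proof}

\section{From the embedding to clustering}

\textbf{Eigenvalues, cuts and eigenspaces.} Corollary~\ref{cor:cluster} needs only $O(1)$ further rounds.

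\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
(a) On $\mathcal Y$, the numerator and denominator of $R$ are $k\times k$ quadratic forms. We gather both on one machine and compute the maximum of their ratio, rounded up. By the min--max principle it is at least $\lambda_k$.

(b) A two-dimensional $\mathcal Y$ contains a nonzero $y$ with $\sum_vd(v)y(v)=0$. We apply Fact~\ref{f:sweep} to it. One sort and two prefix sums give the volume and boundary of every threshold set. The second bound follows from $\lambda_2\le2\Phi(G)$.

(c) Suppose a unit vector $y$ has squared norm $\theta$ outside the span of the bottom $k$ eigenfunctions. Then $R(y)\ge\theta\lambda_{k+1}$.
\end{proof}

\textbf{Sparse cuts of small volume.} For Theorem~\ref{thm:small} we descend through the same kernels until some state is marked, and then lift its walk distribution back to $G$. The result is nonnegative and has a small Rayleigh quotient. We stop contracting early, so that lifting spreads this vector by only a factor $\kappa^{O(\epsilon)}$. The details are in Appendix~\ref{app:small}.

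\begin{thebibliography}{LMOS20}\small
\bibitem[ABS10]{ABS10} S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS 2010.
\bibitem[ASS+18]{ASS18} A. Andoni, Z. Song, C. Stein, Z. Wang, P. Zhong. Parallel graph connectivity in log diameter rounds. FOCS 2018.
\bibitem[ASW19]{ASW19} S. Assadi, X. Sun, O. Weinstein. Massively parallel algorithms for finding well-connected components in sparse graphs. PODC 2019. arXiv:1805.02974.
\bibitem[BDG+21]{BDG21} A. S. Biswas, M. Dory, M. Ghaffari, S. Mitrovi\'c, Y. Nazari. Massively parallel algorithms for distance approximation and spanners. SPAA 2021.
\bibitem[BS94]{BS94} S. Barnard, H. Simon. Fast multilevel implementation of recursive spectral bisection for partitioning unstructured problems. Concurrency: Practice and Experience, 1994.
\bibitem[Chu97]{Chu97} F. Chung. \emph{Spectral Graph Theory}. AMS, 1997.
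\bibitem[CKK+18]{CKK18} A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. FOCS 2018.
\bibitem[GKL+21]{GKL21} G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. SODA 2021. arXiv:2101.05549.
\bibitem[GR00]{GR00} O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
\bibitem[GSZ11]{GSZ11} M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.
\bibitem[HMT11]{HMT11} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
\bibitem[JKPS17]{JKPS17} G. Jindal, P. Kolev, R. Peng, S. Sawlani. Density independent algorithms for sparsifying $k$-step random walks. APPROX 2017. arXiv:1702.06110.
\bibitem[KL12]{KL12} T. C. Kwok, L. C. Lau. Finding small sparse cuts by random walk. RANDOM 2012.
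\bibitem[KLNT21]{KLNT21} M. Kapralov, S. Lattanzi, N. Nouri, J. Tardos. Efficient and local parallel random walks. NeurIPS 2021. arXiv:2112.00655.
\bibitem[KSV10]{KSV10} H. Karloff, S. Suri, S. Vassilvitskii. A model of computation for MapReduce. SODA 2010.
\bibitem[LMOS20]{LMOS20} J. \L\k{a}cki, S. Mitrovi\'c, K. Onak, P. Sankowski. Walking randomly, massively, and efficiently. STOC 2020. arXiv:1907.05391.
\bibitem[MM17]{MM17} C. Musco, C. Musco. Recursive sampling for the Nystr\"om method. NIPS 2017.
\bibitem[OT12]{OT12} S. Oveis Gharan, L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. FOCS 2012.
\bibitem[PS14]{PS14} R. Peng, D. Spielman. An efficient parallel solver for SDD linear systems. STOC 2014. arXiv:1311.3286.
\bibitem[PSZ15]{PSZ15} R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! COLT 2015.
\bibitem[SER18]{SER18} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.
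\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
\bibitem[Ver12]{Ver12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Let $\alpha_i=\epsilon\cdot100^{i-h}$. For $0\le i\le h-1$ we have $b_0^{-3/10}\le\log^{-6}n\le\alpha_i\le\epsilon/100$. Let $J$ be the largest integer with $2^J\phi\le\alpha_0\log b_0$. If $J<1$, then $100^h\phi/\epsilon\ge1$, and a vertex of minimum degree is a valid output. So assume $J\ge1$.

\textbf{The algorithm.} Start from the kernel $W$ of Lemma~\ref{lem:square} and the parameter $b_0$, with $t$ and $s$ as in Section~\ref{sec:main}. Call a level \emph{inner} if $b^s\le\kappa^{\epsilon/20}$. At an inner level, run \textsc{Probe}$(M,b,s)$. Stop if some state is marked; otherwise apply \textsc{Contract} and continue with parameter $b^t$.

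The first level that is not inner has index at most $h-1$. There, run \textsc{Probe}$(M,b,s^*)$, where $s^*\ge2$ is the least integer with
\[
b^{2s^*(1-\epsilon/100)}\ge8\kappa.
\]
At this level $b^s>\kappa^{\epsilon/20}$ and $b\le\max(b_0,\kappa^{\epsilon/20})$. Therefore
\begin{equation}\label{eq:sstar}
s^*=O(s/\epsilon),\qquad b^{2s^*}\le b^4(8\kappa)^{1+\epsilon/50}=\wt O(\kappa^{1+\epsilon/4}).
\end{equation}
In particular $b^{s^*}=\wt O(N)$. As in Lemma~\ref{lem:embed}, the space is $\wt O(m)$. The number of rounds is $O(J+hs+s^*)$, which is within the claimed bound.

\textbf{Some state is marked.} We claim that if level $i$ is reached, then its kernel has a principal submatrix on a set $C_i$ of at most $\kappa$ states whose largest eigenvalue is $\mu\ge b^{-\alpha_i}$. At level $0$, take the directed edges with tail in $C$, and apply Lemma~\ref{lem:square}(a) to the indicator of $C$.

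Assume the claim at level $i$, and let $f\ge0$ be a unit Perron vector of the submatrix. Then $M^jf\ge\mu^jf$ entrywise for every $j$. So for every $x\ge0$,
\begin{equation}\label{eq:perron}
\|M^jx\|\ge\ip{x}{M^jf}\ge\mu^j\ip xf.
\end{equation}
Taking $x=e_v$ shows that $\Pi=ff^\top$ satisfies the hypothesis of Claim~\ref{c:probe}(c). Hence, w.h.p., if no state is marked at this level then
\begin{equation}\label{eq:mass}
K\|f_T\|^2\ge1-b^{-2/5}.
\end{equation}

Suppose this happens at an inner level. By~\eqref{eq:perron}, $\|M^sf_T\|\ge\mu^s\|f_T\|^2$. With~\eqref{eq:approx} and~\eqref{eq:mass} we get
\[
\frac{\ip{f_T}{M'f_T}}{\|f_T\|^2}\ge\mu^{2s}K\|f_T\|^2-(b')^{-11}\ge(b')^{-68\alpha_i}(1-2b^{-2/5})\ge(b')^{-100\alpha_i}.
\]
The last step uses $\alpha_i\ge b^{-3/10}$. So the claim holds at level $i+1$, with $C_{i+1}=C_i\cap T$.

Suppose instead that no state is marked at the final level, where $K=b^{s^*-2}$. Each $v\in T$ has $\|M^{s^*}e_v\|<b^{-s^*}$ by Claim~\ref{c:probe}(a). So $f(v)^2\le b^{-2s^*(1-\epsilon/100)}$ by~\eqref{eq:perron}. Fact~\ref{f:bern} gives $|C_i\cap T|\le2\kappa/K+3L$. Thus
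\[
K\|f_T\|^2\le(2\kappa+3LK)\,b^{-2s^*(1-\epsilon/100)}\le\frac14+\frac{3L}{b^2},
\]
contradicting~\eqref{eq:mass}.

\textbf{Lifting.} Let $v$ be a marked state and $j$ a length at which it was marked. Put $x=M^je_v$. Then $x\ge0$ and $\|x\|_1\le1$, and the proof of Claim~\ref{c:probe}(a) shows that $\|x\|\ge b^{-j}/2$. By Fact~\ref{f:power}(a), $\|Mx\|\ge\|x\|/(2b)$, so $x$ is slow. By~\eqref{eq:sstar}, or by the definition of an inner level, $\|x\|^{-2}=\wt O(\kappa^{1+\epsilon/4})$.

At each earlier level, in reverse order, replace $x$ by $M^sx$. By~\eqref{eq:lift} and Fact~\ref{f:power}(a), the vector stays slow, and $\|x\|^{-2}$ grows by a factor of at most $b^{4s}$. These levels are inner and $\log b_i$ grows geometrically, so the factors multiply to at most $\kappa^{2\epsilon/5}$. Finally put $y=\Psi x$. By Lemma~\ref{lem:square}(b,c), we have $y\ge0$,
\[
\sum_vd(v)y(v)\le1,\qquad\nu:=\sum_vd(v)y(v)^2\ge\frac1{\wt O(\kappa^{1+\epsilon})},\qquad R(y)\le\frac{120\phi}{\alpha_0}.
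\]
Both $\nu$ and $\phi$ are at least $n^{-O(1)}$. So rounding down to $O(\log n)$ bits after each multiplication affects these bounds by at most constant factors.

\textbf{Rounding to a set.} We use the truncation of~\cite{ABS10}. Let $z=\max(y-\nu/4,0)$. Its support has volume at most $4/\nu$. Since $z^2\ge y^2-\nu y/2$ pointwise, $\sum_vd(v)z(v)^2\ge\nu/2$. Truncation does not increase differences along edges, so $R(z)\le2R(y)$. Fact~\ref{f:sweep} now gives a nonempty subset $S$ of the support of $z$ with $|\partial S|=O(10^h\sqrt{\phi/\epsilon})\Vol(S)$.\qed

\section{Preliminaries}\label{app:prelim}

\begin{fact}\label{f:power}
Let $M$ be symmetric and $Mx\ne0$.
\begin{enumerate}
\item[(a)] For integers $1\le i\le j$,
$\displaystyle\Big(\frac{\|M^ix\|}{\|x\|}\Big)^{1/i}\le\Big(\frac{\|M^jx\|}{\|x\|}\Big)^{1/j}\le\frac{\|M^{j+1}x\|}{\|M^jx\|}$.
\item[(b)] If $M\succeq0$ and $y=Mx$, then $\ip y{My}/\|y\|^2\ge\|y\|/\|x\|$.
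\end{enumerate}
\end{fact}

\begin{proof}
By Cauchy--Schwarz, $\|M^{i+1}x\|^2\le\|M^ix\|\,\|M^{i+2}x\|$. So the ratios $\|M^{i+1}x\|/\|M^ix\|$ are nondecreasing, which gives (a). For (b), apply (a) to $M^{1/2}$ with $j=2$.
\end{proof}

\begin{fact}[Matrix Bernstein inequality, {\cite[Theorem 1.6]{Tro12}}]\label{f:bern}
Let $A_i$ be independent random matrices with at most $N$ rows and columns. Suppose $\|A_i\|\le\beta$, and that $\sum\E A_iA_i^\top$ and $\sum\E A_i^\top A_i$ have norm at most $\sigma^2$. With probability at least $1-2Ne^{-3L/8}$,
\[
\Big\|\sum(A_i-\E A_i)\Big\|\le\sigma\sqrt L+2\beta L.
\]
For positive semidefinite $A_i$, including nonnegative scalars, one may take $\sigma^2=\beta\|\sum\E A_i\|$.
\end{fact}

\begin{fact}\label{f:signs}
Let $F\subseteq\RR^p$ be a fixed subspace of dimension at most $k$, and let $\Gamma$ be a $p\times kL$ matrix of independent random signs. W.h.p., $\|\Gamma^\top w\|\ge\|w\|$ for all $w\in F$.
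\end{fact}

\begin{proof}
In an orthonormal basis of $F$, the map $\Gamma^\top$ has $kL$ independent isotropic rows of sub-gaussian norm $O(1)$. By~\cite[Theorem 5.39]{Ver12}, its least singular value is at least $\sqrt{kL}-O(\sqrt k)-u$ with probability $1-2e^{-\Omega(u^2)}$. Take $u=\sqrt L/2$.
\end{proof}

\begin{fact}[Cheeger rounding; see {\cite[Chapter 2]{Chu97}}]\label{f:sweep}
If $z\ge0$ is nonzero, some nonempty set $S=\{v:z(v)>\tau\}$ with $\tau\ge0$ has $|\partial S|\le\sqrt{2R(z)}\Vol(S)$. If $y\ne0$ and $\sum_vd(v)y(v)=0$, some threshold set of $y$ has conductance at most $\sqrt{2R(y)}$.
\end{fact}

\section{Proof of Lemma~\ref{lem:square}}\label{app:square}

We square repeatedly and sparsify by sampling two-step walks. As in~\cite{JKPS17}, the sampling is justified by the triangle inequality for effective resistances.

\textbf{The first matrix.} On $\RR^N$, let $\mathsf A$ average over the directed edges with a common tail, and let $\mathsf F$ reverse every edge. Put $W_0=\mathsf A\frac{I+\mathsf F}2\mathsf A$. This matrix is symmetric, stochastic and positive semidefinite. Through its three factors we can multiply by it, or advance walks on it, in $O(1)$ rounds. If $\bar x(v)$ is the average of $x$ over the edges with tail $v$, then
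\begin{equation}\label{eq:form}
\ip x{(I-W_0)x}=\|x-\mathsf Ax\|^2+\frac12\sum_{\{u,v\}\in E}(\bar x(u)-\bar x(v))^2.
\end{equation}
In particular $\ip{\hat y}{W_0\hat y}=(1-R(y)/2)\|\hat y\|^2$.

\textbf{The chain.} Let $\xi=b_0^{-12}$ and $\Delta=L^2/\xi^2$. Given $W_j$, run $\Delta$ two-step walks from every state. Summing over these walks, with start $a$ and end $c$, define
\[
\mathcal L=\frac1{2\Delta}\sum(e_a-e_c)(e_a-e_c)^\top,\qquad W_{j+1}=I-\frac{\mathcal L}{1+\xi/3}.
\]
Then $\E\mathcal L=I-W_j^2$, and $W_{j+1}$ has $\wt O(m)$ nonzeros. Let $r_j$ be the largest effective resistance $(e_a-e_c)^\top(I-W_j)^+(e_a-e_c)$ over pairs with $W_j(a,c)>0$. We show by induction that w.h.p.\ $W_j$ is stochastic and positive semidefinite, that $r_j\le(1+\xi)^j(j+4)=O(J)$, and that
\begin{equation}\label{eq:chain}
I-W_{j+1}\preceq I-W_j^2\preceq(1+\xi)(I-W_{j+1}).
\end{equation}

If $W_0(a,c)>0$, the tails of $a$ and $c$ are equal or adjacent. Cauchy--Schwarz and~\eqref{eq:form} then give $(x(a)-x(c))^2\le4\ip x{(I-W_0)x}$ for all $x$. So $r_0\le4$.

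For the inductive step, $W_j\succeq0$ implies that $I-W_j$ and $I-W_j^2$ have the same null space. Since $\frac1{1-\omega^2}\le\frac1{2(1-\omega)}+\frac12$ for $\omega\in[0,1)$,
\[
(I-W_j^2)^+\preceq\tfrac12(I-W_j)^++\tfrac12I.
\]
The ends of a two-step walk have resistance at most $2r_j$ in $I-W_j$, and hence at most $r_j+1$ in $I-W_j^2$. Conjugate $\mathcal L$ by $((I-W_j^2)^+)^{1/2}$. Its terms then have norm $O(J/\Delta)$, and their expectations sum to a projector. By Fact~\ref{f:bern}, the deviation is $O(\sqrt{JL/\Delta})\le\xi/3$. That is,
\[
(1-\xi/3)(I-W_j^2)\preceq\mathcal L\preceq(1+\xi/3)(I-W_j^2),
\]
which implies~\eqref{eq:chain}. It follows that $r_{j+1}\le(1+\xi)(r_j+1)$ and $W_{j+1}\succeq W_j^2\succeq0$. So the diagonal of $W_{j+1}$ is nonnegative. Its other entries are nonnegative and its rows sum to $1$ by construction. This completes the induction.

Set $W=W_J$. Every vector in the range of $W_0$ equals $\hat y$ for some $y$, so we may define $y=\Psi x$ by $\hat y=W_0W_1\cdots W_Jx$. Part (c) holds because all factors are symmetric and stochastic.

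\textbf{Part (a).} For a unit vector $x$, \eqref{eq:chain} gives $\ip x{W_{j+1}x}\ge\|W_jx\|^2\ge\ip x{W_jx}^2$. Iterate this, and use $1-R/2\ge e^{-R}$ for $R\in[0,1]$.

\textbf{Part (b).} Let $x_{J+1}=x$ and $x_j=W_jx_{j+1}$. Put $u=10\log b_0$ and
\[
u_j=u\Big(\frac{1+1/J}2\Big)^{J-j}\le u\cdot\min(1,\,e\,2^{j-J}).
\]
We claim that for $j=J,\dots,0$,
\[
\|x_j\|\ge e^{-u_j}\|x_{j+1}\|\qquad\text{and}\qquad\ip{x_j}{W_jx_j}\ge e^{-u_j}\|x_j\|^2.
\]
The first inequality implies the second by Fact~\ref{f:power}(b). For $j=J$ the first is our hypothesis. For $j<J$, the claim for $j+1$ and~\eqref{eq:chain} give
\[
\frac{\|x_j\|^2}{\|x_{j+1}\|^2}\ge1-(1+\xi)(1-e^{-u_{j+1}})\ge e^{-u_{j+1}}(1-\xi e^uu_{j+1})\ge e^{-(1+1/J)u_{j+1}}=e^{-2u_j}.
\]
The last inequality holds because $\xi e^u=b_0^{-2}\le\min(1/(2J),1/(2u))$. This proves the claim.

Since $\sum_ju_j\le2eu$, we get $\|\hat y\|=\|x_0\|\ge b_0^{-60}\|x\|$. Finally, $R(y)\le2(1-e^{-u_0})\le2u_0\le60\cdot2^{-J}\log b_0$.\qed

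\end{document}
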